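# A Phase Diagram for the Global Minimizers of Weighted Federated Sharpness in Wide, Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated domain generalization methods often add to the pooled loss α times the average client sharpness at radius φ, in the hope that flat models transfer to unseen sites. We determine which predictors this objective selects in fully connected ReLU networks. We treat global minimizers of the population objective with squared loss, for bounded data with bounded coordinate densities and φ ≤ 1/3. The networks have width N ≫ αφ² + log(1/φ), depth at least a constant times log N, free hidden weights, and a bound R → ∞ on the norm of the output layer. There are two thresholds. For α ≪ R² + R/φ, minimizers converge to an ℓ₁ form of anchor regression with penalty lim αφ (if this limit is infinite, the resulting constraints are assumed feasible). For R² + R/φ ≪ α ≪ R²/φ², under a Slater condition, they asymptotically solve the constrained IRMv1 problem of invariant risk minimization, with an intercept, over all square-integrable predictors. For α ≫ R²/φ² and equal label means, they collapse to a constant. Without a bound on the output layer, only the first phase occurs. Global sharpness returns the pooled regression function throughout the first two ranges. In a standard spurious-feature model, accuracy on an unseen condition tends to 10% in the first phase and to 75% in the second.**

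***Index Terms*—Federated domain generalization, sharpness-aware minimization, anchor regression, invariant risk minimization.**

## I. Introduction

A fault detector trained at several factories is useful only if it also works under conditions that none of them has recorded. Li et al. [1] approach this problem with FedASAM. Each client runs sharpness-aware minimization (SAM) [2], with the sharpness term multiplied by a tunable weight $\alpha=\beta/(1-\beta)$. They report better accuracy under unseen conditions and a marked dependence on both the weight and the radius $\phi$. Their analysis concerns stationarity. It leaves open the question behind the method: which predictor does client-wise flatness prefer, and when is that predictor invariant across domains?

A Taylor expansion suggests an answer. For small $\phi$, the sharpness of a client is about $\phi$ times the norm of its gradient. A large product $\alpha\phi$ should therefore make every parameter stationary for every client, which looks like a strong invariance requirement.

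This suggestion is misleading. A wide network can rearrange its internal representation so that almost all of these conditions hold without changing its predictions. Below the collapse threshold, at most two conditions per client survive: the residual must have mean zero, and it must be uncorrelated with the prediction. The second appears only if the output layer is constrained.

Our contributions concern global minimizers of the population objective, in the setting of Assumptions 1 and 2 below.

1) We bound the least sharpness with which a network can approximate a given step function. For predictors with zero mean residuals, the upper and lower bounds match in their dependence on the output-layer norm and the radius (Theorem 1).
2) For sufficiently wide networks we derive three phases, with thresholds that are sharp in order: anchor regression, IRMv1 under a Slater condition, and collapse under equal label means (Theorem 2). No model for the domain shift is assumed.
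3) Every bounded weight lies in the first phase. There, flatness only adds a linear combination of client posteriors to the pooled predictor (Corollary 1). Below the collapse threshold, global sharpness adds nothing (Corollary 2).
4) In a model whose clients mix two working conditions, the second phase recovers the invariant predictor, while the first phase and global sharpness follow a spurious feature (Section IV).

## II. Related Works

### A. Sharpness-Aware Minimization in Federated Learning

The weighted objective is due to Yue et al. [3], and its link with gradient-norm penalties appears in [4]. Caldarola et al. [5] applied SAM on each client. Later methods try to replace the local perturbations by a global one [6], [7], and the gap between the two objectives is discussed in [8]. Song et al. [9] instead favor per-domain sharpness, and show that it bounds the risk under shifts of bounded divergence. These works compare objectives or bound risks. We identify the predictors that the objectives select.

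### B. Flat Minimizers of Neural Networks

Dinh et al. [10] showed that rescaling can make a minimum sharp. Flattest interpolants, measured by the Hessian trace, have been analyzed for deep linear models [11] and for shallow networks [12], [13]. Wen et al. [12] built flat memorizing networks with one-hot activations, and Liang et al. [14] showed that rarely active neurons escape curvature penalties. We borrow this localization idea. Our setting needs more, because the residuals do not vanish, the radius is finite, and the weight may diverge. The first-order terms must then be cancelled for all clients at once.

### C. Domain Generalization

Sharpness-based bounds on target risk contain a term measuring the domain shift [15], [16]. Ballas and Diou [17] show that curvature and gradient agreement do not control each other. Anchor regression [18] and invariant risk minimization (IRM) [19] instead impose explicit conditions on each domain. IRM is related to multi-domain calibration [20], and its practical form, IRMv1, can select non-invariant predictors [21]. To our knowledge, neither anchor regression nor IRMv1 has previously been obtained as a limit of sharpness minimization over deep nonlinear networks.

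## III. Proposed Analysis

### A. Preliminaries

Client $i\in\{1,\dots,K\}$ has a distribution $P_i$ of pairs $(x,y)\in[0,1]^d\times\mathbb R^q$, and $P$ is the average of the $P_i$. For example, $q+1$ fault types can be coded as the vertices of a simplex. Let

$$f_i(h)=\tfrac12\mathbb E_i|h(x)-y|^2,\qquad F=\frac1K\sum_i f_i,\qquad \eta(x)=\mathbb E_P[y\mid x].$$

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the $L^2(P)$ norm. A *step function* is constant on the cells of a finite axis-parallel grid. It is *rational* if its values lie in $\mathbb Q^q$.

A network has $L$ fully connected hidden ReLU layers of width $N$, with biases. Its output is $h_\theta(x)=b+Wz(x)$, where $z$ is the last hidden layer. For $R\in[1,\infty]$, let $\Theta$ be the set of parameters with $|(b,W)|\le R$.

*Definition 1:* The excess sharpness of client $i$ and the federated objective are

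$$D_i(\theta)=\max_{|\varepsilon|\le\phi}f_i(h_{\theta+\varepsilon})-f_i(h_\theta)-\frac{\phi^2}{2},\qquad J(\theta)=F(h_\theta)+\frac{\alpha}{K}\sum_iD_i(\theta).\tag{1}$$

The perturbation $\varepsilon$ acts on every weight and bias, including those equal to zero.

Up to an additive constant, $J$ is objective (5) of [1] with the Euclidean norm. That paper imposes no constraint, which corresponds to $R=\infty$.

### B. Problem Formulation

We seek the limits of the minimizers of $J$ in function space. They involve two moments per client:

$$\mu_i(h)=\mathbb E_i[h-y],\qquad M_i(h)=\mathbb E_i[(h-y)h^\top],\qquad \Psi=(\mu_i,M_i)_{i\le K}.$$

*Definition 2:* For $\lambda\in[0,\infty)$, let

$$h_\lambda=\arg\min_{h\in L^2(P)}\mathcal A_\lambda(h),\qquad \mathcal A_\lambda(h)=F(h)+\frac\lambda K\sum_i|\mu_i(h)|.\tag{2}$$

Let $h_\infty$ minimize $F$ subject to $\mu_i(h)=0$ for all $i$, when these constraints are feasible. Finally, let

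$$F_{\rm IRM}=\inf\{F(h):h\in L^2(P),\ \Psi(h)=0\}.\tag{3}$$

Problem (2) is anchor regression [18] with the client index as anchor and an unsquared penalty. Problem (3) is the constrained form of IRMv1 [19], with an affine map of the output in place of a scalar multiplier.

The two thresholds are

$$\alpha_1=R^2+R/\phi,\qquad \alpha_2=R^2/\phi^2 .$$

They satisfy $\alpha_1\le2\alpha_2$, and both are infinite when $R=\infty$.

### C. Construction of Flat Networks

Our upper bounds combine three devices.

*1) Robust gating:* The hidden layers identify the grid cell of the input. They then shrink this one-hot code to amplitude $O(\phi)$, so that no admissible perturbation can erase it or exploit its size.

*2) Fair division:* Each unit of the last hidden layer is active on a set of small probability. A fair-division theorem lets us prescribe the residual carried by that set for all clients simultaneously.

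*3) Cancellation:* A telescoping identity writes any step function as a combination of indicators that are uncorrelated with the residual, plus a remainder. The gradient due to the remainder decays exponentially with the number of levels, while the output weights grow. This trade-off produces the threshold $\alpha_1$. For rational step functions with $\Psi=0$, a cyclic rounding removes the remainder altogether.

### D. Theoretical Analysis

*Assumption 1 (Data):* We have $|y|\le1$, and each coordinate of $x$ has a bounded density under each $P_i$.

*Assumption 2 (Radius and Depth):* We have $0<\phi\le1/3$ and $L\ge23+18\ln N$.

*Assumption 3 (Slater Condition):* Zero lies in the relative interior of $\Psi(L^2(P))$.

Assumptions 1 and 2 hold throughout. Assumption 3 is used only where stated. Taking the relative interior allows linearly dependent clients, as arise when many factories mix a few working conditions.

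**Theorem 1 (The price of a predictor).**

*(a) Every $\theta\in\Theta$ and every client satisfy $D_i\ge\phi|\mu_i(h_\theta)|$. If $R<\infty$, then also*

$$|M_i(h_\theta)|\le R\Big(\sqrt{2D_i}+\frac{3D_i}{\phi}\Big),\qquad D_i\ge\frac{(\mathbb E_i|h_\theta-b|)^2}{2\alpha_2}.\tag{4}$$

*(b) For every step function $h$ there is a constant $C$, depending only on $h$ and the distributions, with the following property. Put $n=\min(N,R^2)$. If $n\ge C$ and $\ln(1/\phi)\le N/C$, then some $\theta\in\Theta$ satisfies $\|h_\theta-h\|\le C/N$ and, for all $i$,*

$$D_i(\theta)\le\Big(1+\frac Cn\Big)\phi|\mu_i(h)|+\frac{C\phi^2}{n}+\frac{C}{\alpha_1}.\tag{5}$$

*The last term can be omitted if $h$ is rational and $\Psi(h)=0$. It can also be omitted if $\mathbb E_i[(h-y)1_B]=0$ for every client $i$ and every cell $B$ of the grid of $h$.*

To interpret the theorem, take $N\ge R^2$ and a step function with all $\mu_i=0$. If some $M_i$ is nonzero, the least average excess sharpness has order $1/\alpha_1$. If all $M_i$ vanish and the function is rational and not almost surely constant, it has order $1/\alpha_2$. The proof is in Appendices A–C.

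**Theorem 2 (Phase diagram).** *Let $N\to\infty$, and let $L,R,\alpha,\phi$ depend on $N$ so that $R\to\infty$ (the value $R=\infty$ is allowed) and*

$$\alpha\phi^2+\ln(1/\phi)=o(N).\tag{6}$$

*Let $\theta_N\in\Theta$ satisfy $J(\theta_N)\le\inf_\Theta J+o(1)$, and write $\hat h_N=h_{\theta_N}$.*

*(I) Suppose $\alpha/\alpha_1\to0$ and $\alpha\phi\to\lambda\in[0,\infty]$. If $\lambda=\infty$, suppose the constraints $\mu_i=0$ are feasible. Then $\|\hat h_N-h_\lambda\|\to0$.*

*(II) Suppose $\alpha/\alpha_2\to0$ and Assumption 3 holds. Then $\limsup F(\hat h_N)\le F_{\rm IRM}$. If also $\alpha/\alpha_1\to\infty$, then*

$$\Psi(\hat h_N)\to0\qquad\text{and}\qquad F(\hat h_N)\to F_{\rm IRM}.$$

*(III) Suppose $\alpha/\alpha_2\to\infty$ and all clients have the same label mean $\bar y$. Then $\|\hat h_N-\bar y\|\to0$.*

The range $\alpha_1\ll\alpha\ll\alpha_2$ requires three things together: a finite $R$, a radius tending to zero, and $\beta\to1$. Ordinary SAM has $\alpha=1$ and never reaches it. With $R=\infty$, no weight satisfying (6) reaches it. In the first phase, the weight and the radius matter only through their product. The proof is in Appendix D.

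Let $\pi_i(x)$ be the posterior probability under $P$ that $x$ came from client $i$. Put $V=\{\sum_i s_i\pi_i:s_i\in\mathbb R^q\}$.

**Corollary 1 (Reach of the first phase).** *We have $h_\lambda-\eta\in V$ whenever $h_\lambda$ is defined. If the clients are mixtures of $I$ domains, then $\dim V\le qI$. If $h^*\in L^2(P)$ has $\mu_i(h^*)=0$ for all $i$, then*

$$\|h_\lambda-h^*\|\ge\operatorname{dist}(\eta-h^*,V),$$

*with equality at $\lambda=\infty$.*

The last statement covers every invariant predictor, meaning a function $h^*=\mathbb E_i[y\mid\Phi(x)]$ that is the same for all $i$, for some representation $\Phi$. The first phase can therefore recover $h^*$ exactly when the spurious part $\eta-h^*$ lies in $V$.

**Corollary 2 (Global sharpness).** *In the setting of Theorem 2, replace the average client sharpness by the sharpness of $F$. If $\alpha/\alpha_2\to0$, then $\|\hat h_N-\eta\|\to0$.*

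Both corollaries are proved in Appendix E.

## IV. Case Study

### A. Task Scenario Setup

We use the two-bit model of [19], [21], for which the calculations are exact. Let $y$ be uniform on $\{\pm1\}$. Given $y$, draw independent signs $\xi_1,\xi_2$ with means $ay$ and $\rho y$. Then draw $x$ uniformly from the quadrant of $[0,1]^2$ on which $\operatorname{sign}(x_j-\frac12)=\xi_j$.

The first sign is a stable fault signature with $a\in(0,1)$. The second depends on the working condition $\rho$. The density of $x$ and the regression function satisfy

$$p_\rho=1+a\rho\,\xi_1\xi_2,\qquad p_\rho\,\mathbb E_\rho[y\mid x]=a\xi_1+\rho\xi_2.\tag{7}$$

Each client is a mixture of the conditions $\rho=0.6$ and $\rho=0.8$. The proportions are not all equal, and the pooled value is $\rho=0.7$. The unseen condition is $\rho=-0.8$.

Assumption 3 holds. For the two pure conditions, $\Psi(0)=0$, and the derivative of $\Psi$ at $0$ sends $g$ to $(\mathbb E_\rho g,-\mathbb E_\rho[yg])_\rho$. By (7), this map is onto $\mathbb R^4$ already on the span of $1,\xi_1\xi_2,\xi_1,\xi_2$. Hence $0$ is an interior point of the range. The moments of the clients are an injective linear image of those of the pure conditions.

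### B. Result Analysis

Take $a=1/2$.

*1) First phase and global sharpness:* The pooled predictor is

$$\eta=\frac{0.5\,\xi_1+0.7\,\xi_2}{1+0.35\,\xi_1\xi_2}.$$

It is odd in $(\xi_1,\xi_2)$, so $\mu_i(\eta)=0$ and $h_\lambda=\eta$ for every $\lambda\in[0,\infty]$. Its sign is $\xi_2$.

*2) Second phase:* The moment $\mathbb E_\rho[(h-y)h]$ is affine in $\rho$, with slope

$$M'(h)=\int\big(\tfrac12h^2\xi_1\xi_2-h\xi_2\big)\,dx.$$

Expanding with (7) gives, for every $h\in L^2$,

$$F(h)-1.05\,M'(h)=\frac38+\frac12\int(1-0.7\,\xi_1\xi_2)\Big(h-\frac{\xi_1}{2}\Big)^2dx.\tag{8}$$

The predictor $\xi_1/2$ is feasible for (3), and every feasible $h$ has $M'(h)=0$. Thus $F_{\rm IRM}=3/8$. Theorem 2 gives $M'(\hat h_N)\to0$ and $F(\hat h_N)\to3/8$, so (8) yields $\hat h_N\to\xi_1/2$.

Both limits are bounded away from zero, and the densities in (7) are comparable. Hence the accuracies converge as well.

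TABLE I. Limits of the global minimizers under (6), for $a=1/2$

| Sharpness | Weight | Limit | Accuracy at $\rho=-0.8$ |
|---|---|---|---|
| Global | $\alpha\ll\alpha_2$ | $\eta$ | 10% |
| Client-wise | $\alpha\ll\alpha_1$ | $\eta$ | 10% |
| Client-wise | $\alpha_1\ll\alpha\ll\alpha_2$ | $\xi_1/2$ | 75% |
| Client-wise | $\alpha\gg\alpha_2$ | $0$ | score vanishes |

The limit $\xi_1/2$ has accuracy 75% under every $\rho$. This is minimax optimal, since no classifier does better at $\rho=0$.

*3) Limits of the second phase:* Flatness also inherits the failure of IRMv1 found in [21]. For $a=0.8$, (7) shows that $(5\xi_1+\sqrt7\,\xi_2)/8$ has $\Psi=0$ and risk below $0.14$. Every function of $x_1$ alone has risk at least $0.18$. By Theorem 2(II), no weight $\alpha\ll\alpha_2$ satisfying (6) removes the spurious feature in this case.

### C. Weight Decay and Other Losses

Theorem 2 remains true if the constraint is replaced by the penalty $|(b,W)|^2/R^2$. For the upper bounds, apply Theorem 1(b) with a bound $R'$ such that $R'/R\to0$ sufficiently slowly. For the lower bounds, note that a bounded objective forces $|(b,W)|=O(R)$.

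For fixed hyperparameters, the first phase has an analogue that covers cross-entropy.

**Proposition 1.** *Define $f_i$ and $F$ using a nonnegative loss $\ell(u,y)$ that is uniformly Lipschitz in $u$, with $\ell(0,y)$ bounded. Fix $\alpha$ and $\phi$, and let $N,R\to\infty$. Then the predictors of any $o(1)$-minimizers of $J$ form a minimizing sequence, over $L^1(P)$, for*

$$\mathcal B(h)=F(h)+\frac\alpha K\sum_i\Big(\max_{u\in\mathbb R^q,\ |u|\le\phi}f_i(h+u)-f_i(h)\Big).$$

In this limit, perturbing the whole network is equivalent to perturbing its output bias. The proof is in Appendix E.

## V. Conclusion

For the wide, deep ReLU networks studied here, and under the conditions of Theorem 2, client-wise flatness acts as anchor regression at moderate weights. It acts as IRMv1 in a window that opens only when the output layer is constrained. In both cases the effect comes from letting each client choose its own perturbation, and it disappears under a common perturbation.

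These results concern global minimizers of the population objective, and the constructed networks have large hidden weights. We do not show that the FedASAM iterates reach these minimizers. The exact limits at the two thresholds, and the behavior of networks too narrow for (6), remain open.

## Appendix A: Proof of Theorem 1(a)

Fix a client and drop its index. Put $Z=\mathbb E[(h_\theta-y)z^\top]$. Perturb only $(b,W)$, by $(\varepsilon_0,tU)$ with $|U|=1$, $t\ge0$ and $|\varepsilon_0|^2+t^2=\phi^2$. The loss increases by

$$\langle\mu,\varepsilon_0\rangle+t\langle Z,U\rangle+\tfrac12\mathbb E|\varepsilon_0+tUz|^2.\tag{9}$$

Taking $t=0$ and $\varepsilon_0$ along $\mu$ gives $D\ge\phi|\mu|$.

Next, align $U$ with $Z$, and choose the sign of $\varepsilon_0$ so that $\langle\varepsilon_0,\mu+tU\mathbb Ez\rangle\ge0$. Then (9) gives $D\ge t|Z|-t^2/2$. With $t=\min(|Z|,\phi)$ we obtain

$$D\ge\tfrac12\min(|Z|^2,\phi|Z|),\qquad\text{so}\qquad |Z|\le\sqrt{2D}+2D/\phi.$$

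Since $M=\mu b^\top+ZW^\top$, the first inequality of (4) follows.

Finally, fix a unit vector $e\in\mathbb R^q$ and perturb $(b,W)$ by

$$\pm\phi\,\frac{(e,\ e\,\mathbb Ez^\top)}{\sqrt{1+|\mathbb Ez|^2}}.$$

Choose the sign that makes the linear part of (9) nonnegative. Jensen's inequality gives $D\ge\phi^2|\mathbb Ez|^2/2$. Because $z\ge0$, Cauchy–Schwarz over the columns of $W$ gives $\mathbb E|h_\theta-b|\le R|\mathbb Ez|$. This proves the second inequality. ∎

## Appendix B: Realizing a Sum of Indicators

Fix a step function $h$. Write $\mu_i=\mu_i(h)$ and

$$\nu_i(A)=\mathbb E_i[(h-y-\mu_i)1_A(x)].$$

Constants $C$ may depend on $h$, on the distributions and on the number $\Gamma$ below. They never depend on $N,L,R$ or $\phi$. Grid hyperplanes have probability zero and are ignored in identities between step functions.

**Lemma 1.** *Suppose $h=\sum_vc_v1_{A_v}$ with at most $N$ terms. Suppose the $A_v$ are unions of cells of one grid with at most $N$ cells and $N/2$ hyperplanes. Let weights $w_v\in[1,1/\phi]$ satisfy $|c_v|\le\Gamma w_v^2$. Assume that, for all $i$ and all $t_v\ge0$,*

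$$\sum_vw_v^2P_i(A_v)^2\le Q^2,\qquad\sum_vw_v^2|\nu_i(A_v)|^2\le G^2,\qquad\mathbb E_i\Big(\sum_vt_vw_v1_{A_v}\Big)^2\le\tau\sum_vt_v^2.$$

*There is $\tau_0>0$, depending only on $\Gamma$, such that the following holds when $\tau\le\tau_0$ and $N\ge C$. Some network has $b=0$, $|W|^2\le\Gamma^2\sum_vw_v^2$, $\|h_\theta-h\|\le C/N$, and*

$$D_i\le\phi|\mu_i|+C\phi(|\mu_i|+\phi)Q^2+C\min(G^2,\phi G)+C\phi^2/N.\tag{10}$$

*Moreover, if $|\varepsilon|\le\phi$ and $\varepsilon_0$ is the output-bias component of $\varepsilon$, then*

$$\mathbb E_i|h_{\theta+\varepsilon}-h-\varepsilon_0|\le C(Q+1/N).\tag{11}$$

*Proof.* **Step 1: the network.** Put $\delta=(\phi/N)^6$, and define

$$H_1=2\sqrt N(\sqrt d+2)/\delta,\qquad s_{l+1}=\phi(H_l+2),\qquad H_{l+1}=2\phi H_l+3\phi.$$

Since $\phi\le1/3$, induction gives $H_l\le9\phi+(2\phi)^{l-1}H_1$. For large $N$ we have $H_1/\phi\le(N/\phi)^7$. Since $(2\phi)^3\le\phi$, Assumption 2 gives

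$$(2\phi)^{L-2}\le\phi^7(2/3)^{18\ln N}\le(\phi/N)^7.$$

Hence $H_{L-1}\le10\phi$.

Let $\Lambda$ be sufficiently large in terms of all these quantities. Unspecified weights are zero.

- Layer 1 has two units for each hyperplane $x_j=c$, with preactivations $\pm(\sqrt d+2)(x_j-c)/\delta$.
- Layer 2 has one unit for each cell $E$, with bias $s_2$. It receives weight $-\Lambda$ from each unit of layer 1 whose preactivation is negative in the interior of $E$.
- Each layer $l=3,\dots,L-1$ has one unit for each cell, with bias $s_l$. It receives weight $-\Lambda$ from the units of all other cells.
- Layer $L$ has one unit for each $v$, with bias $2w_v$ and output weight $c_v/(2w_v)$. It receives weight $-\Lambda$ from the units of the cells outside $A_v$.

All remaining hidden units have bias $-\Lambda$. They stay inactive on the whole cube under every admissible perturbation.

**Step 2: the perturbed activations.** Fix $|\varepsilon|\le\phi$. Let $u^l$ be the perturbed activation vector of layer $l$, with $u^0=x$. The preactivation vector of layer $l+1$ is the unperturbed affine map applied to $u^l$, plus an error of norm at most $\phi(|u^l|+1)$. In particular, $|u^1|\le H_1$.

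Call $x$ *good* if its distance from every grid hyperplane is at least $\delta$. For good $x$, each pair of units in layer 1 has activation at least $1$ on the side containing $x$, and $0$ on the other side.

We claim that for good $x\in E$ and $2\le l\le L-1$, only the unit of $E$ is active, with value in $[\phi,H_l]$. By induction, that unit receives no inhibition, so its preactivation lies within $\phi(H_{l-1}+1)$ of $s_l$. This interval is $[\phi,H_l]$. The unit of any other cell is inhibited by an activation of at least $\phi$, so its preactivation is at most $H_l-\Lambda\phi<0$. This proves the claim.

Let $t_v$ be the norm of the part of $\varepsilon$ on the bias and on the incoming and outgoing weights of unit $v$ in layer $L$. Put $t^2=\sum_vt_v^2$, so that $|\varepsilon_0|^2+t^2\le\phi^2$.

For good $x\notin A_v$, unit $v$ is inactive. For good $x\in A_v$, its preactivation is $2w_v+e_v+e_v'(x)$, where $|e_v|\le t_v$ and $|e'_v(x)|\le10\phi t_v$. This is positive, because $\phi+10\phi^2<2$. Multiplying by the perturbed output weights gives, for good $x$,

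$$h_{\theta+\varepsilon}=h+\varepsilon_0+\Delta,\qquad\Delta=\sum_v\big(d_v+d'_v(x)\big)1_{A_v}.\tag{12}$$

Here $d_v$ does not depend on $x$, $|d_v|\le C_\Gamma w_vt_v$, and $|d'_v(x)|\le C_\Gamma\phi w_vt_v$, where $C_\Gamma$ depends only on $\Gamma$. Extend $\Delta$ to all $x$ by setting $d'_v=0$ off the good set.

**Step 3: the other inputs.** All unperturbed weights between hidden layers are nonpositive. For any $x$ and $1\le l\le L-2$, this gives

$$|u^{l+1}|\le\sqrt N s_{l+1}+\phi(|u^l|+1).$$

By induction, $|u^l|\le\sqrt NH_l$ for $l\le L-1$. Therefore $|u^L|\le C\sqrt N/\phi$ and $|h_{\theta+\varepsilon}|\le CN/\phi^2$. The function $h+\varepsilon_0+\Delta$ obeys the same bound.

By Assumption 1, the inputs that are not good have probability at most $CN\delta$. Using (12) everywhere thus changes each loss by at most $CN^3\delta/\phi^4=C\phi^2/N^3$. The squared $L^2(P_i)$ error in (12) has the same bound. Taking $\varepsilon=0$ gives $\|h_\theta-h\|\le C/N$.

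**Step 4: the sharpness.** The three hypotheses and Cauchy–Schwarz give

$$\mathbb E_i|\Delta|\le CQt,\qquad|\mathbb E_i\langle h-y-\mu_i,\Delta\rangle|\le C(G+\phi Q)t,\qquad\mathbb E_i|\Delta|^2\le4C_\Gamma^2\tau t^2.$$

The first of these proves (11). The increase $f_i(h+\varepsilon_0+\Delta)-f_i(h)$ equals

$$\langle\mu_i,\varepsilon_0\rangle+\tfrac12|\varepsilon_0|^2+\langle\mu_i+\varepsilon_0,\mathbb E_i\Delta\rangle+\mathbb E_i\langle h-y-\mu_i,\Delta\rangle+\tfrac12\mathbb E_i|\Delta|^2.$$

Set $\tau_0=1/(8C_\Gamma^2)$. Use $|\varepsilon_0|^2\le\phi^2-t^2$ and $|\varepsilon_0|\le\phi-t^2/(2\phi)$. The increase is then at most

$$\phi|\mu_i|+\frac{\phi^2}2+(|\mu_i|+\phi)\Big(CQt-\frac{t^2}{8\phi}\Big)+\Big(CGt-\frac{t^2}8\Big).$$

Maximizing the last two terms separately over $0\le t\le\phi$ proves (10). ∎

## Appendix C: Proof of Theorem 1(b)

We use the theorem of Stromquist and Woodall [22]: given $j$ nonatomic probability measures on $[0,1]$ and $s\in[0,1]$, some union of at most $j$ intervals has measure $s$ under each of them. By Jordan decomposition, $2j$ intervals suffice to capture the fraction $s$ of the total mass of each of $j$ finite nonatomic signed measures.

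Let the grid of $h$ have $\kappa$ cells. Call $A'\subset A$ a *fair $s$-part* of $A$ if, for every client $i$ and each of these cells $B$,

$$P_i(A'\cap B)=sP_i(A\cap B),\qquad\nu_i(A'\cap B)=s\,\nu_i(A\cap B).$$

Restrict the measures to the sets $A\cap B$ and project them onto the first coordinate. The projections are nonatomic by Assumption 1. Hence a fair part can be cut out with at most $C$ new hyperplanes orthogonal to the first axis, however complicated $A$ is.

Repeating this splits $A$ into $j$ equal fair parts with at most $Cj$ new hyperplanes. Each new hyperplane adds at most $\kappa$ cells to the grid.

Put $m=\lfloor cn\rfloor$, where $c>0$ is a small constant chosen last.

**The general case.** Let $k\ge0$ be the largest integer with $2^k\le\min(R^2/n,\phi^{-2})$. Let $\Omega_0$ be the cube, and let $\Omega_l$ be a fair half of $\Omega_{l-1}$. For a cell $B$, define

$$U_l=\big(B\cap(\Omega_{l-1}\setminus\Omega_l)\big)\cup(\Omega_l\setminus B).$$

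Both $U_l$ and $\Omega_l$ are fair $2^{-l}$-parts of the cube. Since $\nu_i(\Omega_0)=0$, both have $\nu_i$-mass zero for every $i$. Also,

$$1_{U_l}-1_{\Omega_l}=1_{B\cap\Omega_{l-1}}-2\cdot1_{B\cap\Omega_l}.$$

Telescoping gives

$$1_B=2^k1_{B\cap\Omega_k}+\sum_{l=1}^k2^{l-1}\big(1_{U_l}-1_{\Omega_l}\big).\tag{13}$$

Split each of $U_l$ and $\Omega_l$ into $n_l=\max(n_*,\lceil m2^{-l/2}\rceil)$ equal fair parts, and assign these parts level $l$. The constant integer $n_*$ is fixed below. Split $B\cap\Omega_k$ into $m$ equal fair parts, of level $k$. For large $n$ we have $m\ge n_*$.

Multiply (13) by the value of $h$ on $B$ and sum over $B$. Give weight $w_v=2^{l/2}\le1/\phi$ to each part of level $l$. This represents $h$ in the form of Lemma 1, with $\Gamma=1+\sup|h|$.

We first check the condition on $\tau$. Let $g_l=\sum t_vw_v1_{A_v}$ and $T_l^2=\sum t_v^2$, with both sums over level $l$. That level consists of at most $3\kappa$ families. Each family has some number $j\ge n_*$ of disjoint sets, each of probability at most $2^{-l}/j$. Hence

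$$\sup g_l\le3\kappa\,2^{l/2}T_l,\qquad\mathbb E_ig_l\le3\kappa\,2^{-l/2}T_l/\sqrt{n_*}.$$

It follows that

$$\mathbb E_i[g_lg_{l'}]\le9\kappa^2\,2^{-|l-l'|/2}\,T_lT_{l'}/\sqrt{n_*}.$$

Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, we may take $\tau=54\kappa^2/\sqrt{n_*}$. Fix $n_*$ so that $\tau\le\tau_0$.

The numbers of terms, cells and hyperplanes are at most $C(m+k)$, and

$$\Gamma^2\sum_vw_v^2\le Cm2^k\le CcR^2.$$

Choose $c$ small, and use $k\le2\log_2(1/\phi)$ together with the hypothesis on $\ln(1/\phi)$. The size conditions of Lemma 1 then hold, and $|W|\le R$.

Next,

$$\sum_vw_v^2P_i(A_v)^2\le C\Big(\frac{2^{-k}}m+\sum_{l=1}^k\frac{2^{-l}}{n_l}\Big)\le\frac Cn.$$

Only the parts of the sets $B\cap\Omega_k$ carry $\nu_i$-mass, namely $2^{-k}\nu_i(B)/m$ each. By the maximality of $k$,

$$\sum_vw_v^2|\nu_i(A_v)|^2\le\frac C{m2^k}\le C\max\Big(\frac1{R^2},\frac{\phi^2}n\Big).$$

Take these two bounds as $Q^2$ and $G^2$. Since $\min(R^{-2},\phi/R)\le2/\alpha_1$, we have

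$$\min(G^2,\phi G)\le C/\alpha_1+C\phi^2/n.$$

Now (10) gives (5).

**The two special cases.** In both cases $\mu_i=0$. It suffices to write $h$ as a fixed finite combination of indicators of grid sets whose $\nu_i$-masses all vanish. Indeed, split each such set into $m$ equal fair parts and take $w_v=1$. Then Lemma 1 applies with $G=0$, with $Q^2,\tau\le C/m$, and with $|W|^2\le Cm\le R^2$.

If the residual integrates to zero on every cell, the cells themselves serve.

Suppose instead that $h$ is rational and $\Psi(h)=0$. Write a coordinate of $h$ as $\gamma_0+\gamma_1g$, where $\gamma_1>0$ and $g$ takes values in $\{0,\dots,p\}$ for some integer $p\ge1$. Split the cube into equal fair parts $X_j$, indexed by $j\in\mathbb Z/p\mathbb Z$. As in systematic sampling, set

$$A_j=\bigcup_B\ \bigcup_{s=1}^{g(B)}\big(B\cap X_{j+s}\big).$$

Then $\sum_j1_{A_j}=g$. Because $\Psi(h)=0$,

$$\nu_i(A_j)=\frac1p\sum_Bg(B)\nu_i(B)=\frac1p\,\mathbb E_i[(h-y)g]=0.$$

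The constant $\gamma_0$ is a multiple of the indicator of the cube, which also has $\nu_i$-mass zero. Doing this for each coordinate gives the required representation. ∎

## Appendix D: Proof of Theorem 2

By Theorem 1(a), $D_i\ge0$ and

$$J(\theta)\ge\mathcal A_{\alpha\phi}(h_\theta)\ge F(h_\theta).\tag{14}$$

In parts (I) and (II) we have $\alpha/\alpha_2\to0$. Together with (6), this gives $\alpha\phi^2/n\to0$. For each fixed step function, Theorem 1(b) applies once $N$ is large.

**Part (I).** First let $\lambda<\infty$. By (5), $\limsup J(\theta_N)\le\mathcal A_\lambda(h)$ for every step function $h$. Step functions are dense in $L^2(P)$, so the same bound holds with $h=h_\lambda$.

By (14), the sequence $\hat h_N$ is bounded in $L^2(P)$, and therefore

$$\mathcal A_\lambda(\hat h_N)\le\mathcal A_\lambda(h_\lambda)+o(1).$$

Strong convexity of $\mathcal A_\lambda$ gives $\hat h_N\to h_\lambda$.

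Now let $\lambda=\infty$. The linear map $h\mapsto(\mathbb E_ih)_i$ has finite-dimensional range, and by density this range is already attained on step functions. The map therefore has a bounded right inverse taking values in the step functions. Correcting an approximant by this inverse shows that feasible step functions are dense in the feasible set.

Hence (5) gives $\limsup J(\theta_N)\le F(h_\infty)$. By (14), $\hat h_N$ is bounded and $\mu_i(\hat h_N)\to0$. The same right inverse gives feasible functions $\tilde h_N$ with $\|\tilde h_N-\hat h_N\|\to0$. They satisfy $F(\tilde h_N)\le F(h_\infty)+o(1)$, and strong convexity finishes the proof.

**Part (II).** Let $\mathcal C$ be the set of pairs $(F(h),\Psi(h))$ over all rational step functions $h$. We show that $\mathcal C$ is convex, by the classical purification argument of [23].

Given two such functions $h,g$ and $s\in[0,1]$, the theorem of [22] provides a finite union of slabs $T$ that carries the fraction $s$ of every integral defining $(F,\Psi)$ at $h$ and at $g$. The rational step function $h1_T+g1_{T^c}$ then realizes the corresponding convex combination.

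Let $\mathcal D$ be the projection of $\mathcal C$ onto the $\Psi$-coordinates. Since $\Psi$ is continuous on $L^2(P)$,

$$\mathcal D\subset\Psi(L^2(P))\subset\overline{\mathcal D}.$$

A convex set in finite dimensions has the same relative interior as its closure. So Assumption 3 places $0$ in the relative interior of $\mathcal D$.

The function $\omega(\psi)=\inf\{f:(f,\psi)\in\mathcal C\}$ is finite and convex on $\mathcal D$, and hence continuous at $0$. Approximating by rational step functions, we obtain for every sequence $g_N\in L^2(P)$

$$\Psi(g_N)\to0\quad\Longrightarrow\quad\liminf F(g_N)\ge\omega(0).\tag{15}$$

Applied to constant sequences, (15) shows that $\omega(0)=F_{\rm IRM}$.

For every rational step function with $\Psi(h)=0$, Theorem 1(b) gives $\limsup J(\theta_N)\le F(h)$. Thus $\limsup J(\theta_N)\le F_{\rm IRM}$. With (14), this proves the first claim. It also gives $D_i(\theta_N)=O(1/\alpha)$.

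If $\alpha/\alpha_1\to\infty$, Theorem 1(a) now yields

$$|\mu_i(\hat h_N)|=O\Big(\frac1{\alpha\phi}\Big)\to0,\qquad|M_i(\hat h_N)|=O\Big(\frac R{\sqrt\alpha}+\frac R{\alpha\phi}\Big)\to0.$$

By (15), $F(\hat h_N)\to F_{\rm IRM}$.

**Part (III).** Take $b=\bar y$ and $W=0$. Make the biases of the last hidden layer so negative that no admissible perturbation activates it. This network has $D_i=0$ for all $i$. Hence

$$F(\hat h_N)\le J(\theta_N)\le F(\bar y)+o(1),\qquad D_i(\theta_N)=O(1/\alpha).$$

Theorem 1(a) gives $\mu_i(\hat h_N)\to0$ and $\mathbb E_i|\hat h_N-b_N|\to0$, where $b_N$ is the output bias of $\theta_N$. So $b_N\to\bar y$, and $\hat h_N\to\bar y$ in $L^1(P)$. Since $y$ is bounded,

$$\tfrac12\|\hat h_N-\bar y\|^2=F(\hat h_N)-F(\bar y)-\mathbb E_P\langle\hat h_N-\bar y,\ \bar y-y\rangle\le o(1).$$

This completes the proof. ∎

## Appendix E: Remaining Proofs

*Proof of Corollary 1.* We have

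$$F(h)=F(\eta)+\tfrac12\|h-\eta\|^2,\qquad\mu_i(h)=K\,\mathbb E_P[\pi_ih]-\mathbb E_iy.$$

The moments $\mu_i$ depend only on the projection of $h$ onto $V$. The component of $h_\lambda-\eta$ orthogonal to $V$ must therefore vanish. This also gives the stated inequality.

For $\lambda=\infty$, the feasible set is $h^*+V^\perp$. Thus $h_\infty-h^*$ is the projection of $\eta-h^*$ onto $V^\perp$, which gives equality.

If the clients mix $I$ domains, each $\pi_i$ is a linear combination of the input densities of those domains relative to $P$. Hence $\dim V\le qI$. ∎

*Proof of Corollary 2.* Global sharpness is the case of a single client with distribution $P$. Let $h$ be the conditional mean of $y$ on the cells of a grid. The second special case of Theorem 1(b) gives $\limsup J(\theta_N)\le F(h)$. Refining the grid makes $F(h)$ tend to $F(\eta)$. By (14), $F(\hat h_N)\to F(\eta)$, which is equivalent to $\|\hat h_N-\eta\|\to0$. ∎

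*Proof of Proposition 1.* Add the constant $\alpha\phi^2/2$ back to $J$. Perturbing only the output bias gives $J(\theta)\ge\mathcal B(h_\theta)$.

For a step function $h$, the networks of Appendix C have $Q\to0$. By (11) and the Lipschitz property of the loss, their objective values tend to $\mathcal B(h)$. Since $\mathcal B$ is continuous on $L^1(P)$ and step functions are dense, $\limsup\inf_\Theta J\le\inf\mathcal B$. The two inequalities prove the claim. ∎
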